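\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\Sf}{\mathfrak S}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\begin{center}
{\Large\bf Invariant Tests for Mutual Independence: The Sample Size at\\[2pt] Every Bounded Copula Density, up to a Factor $\log p$}
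\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how many observations are needed to reject mutual independence of $p$ variables at a given alternative, when the test may not use the numbering of the variables. To each square-integrable copula density $f$ we attach an explicit spectral index $\Psi$. The power of every such test exceeds its size by at most $C(n\Psi)^{1/2}$. If $f\le M$ and the marginals are known, a maximum of clipped quadratic statistics, tuned to $f$ up to relabelling, succeeds with $O_M(\log p/\Psi)$ observations. These nested max-sum tests are therefore optimal up to a factor $\log p$ at every bounded copula density, whatever its sparsity, smoothness or order of interaction. Ranks alone attain the same rate when interactions of bounded order and bounded polynomial degree carry a fixed share of the index. For a block of $p^{o(1)}$ dependent variables with known marginals, and under a moment condition, we also find the exact threshold in terms of total correlation. The main tool is a concentration inequality for matrix coefficients of arbitrary representations of the symmetric group.
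\end{abstract}

\noindent{\bf Keywords:} copula; high-dimensional independence; instance optimality; max-sum tests; rank tests; symmetric group; total correlation.

\medskip
\noindent{\bf MSC2020 subject classifications:} Primary 62G10, 62H15; secondary 20C30, 60E15.

\section{Introduction}

Suppose that $\bm X_1,\ldots,\bm X_n$ form a random sample from the law of $\bm X=(X_1,\ldots,X_p)^\top$, where $p\ge2$ and the marginals are continuous. The hypothesis of interest is
\begin{equation}\label{eq:H0}
H_0:\ \text{the law of $\bm X$ is the product of its $p$ marginals}.
\end{equation}
It can fail through one strongly dependent pair, through many weakly dependent pairs, or through interactions that no pair reveals. A test designed for one kind of failure may be useless against another.

Most high-dimensional procedures aggregate pairwise coefficients. For rank correlations, \citet{LD} studied sums, while \citet{HCL} and \citet{DHS} studied maxima. \citet{WLFM} combined the two. \citet{ZWF} added the power sums of orders four and six, in order to cover intermediate sparsity, and examined the resulting $L_{2,4,6,\infty}$ test by simulation on a randomly placed block of dependent variables. \citet{BP} constructed sum-type tests for higher-order dependence. The work of \citet{ZWF}, which is our starting point, raises two questions. What is the best that can be done at a given alternative? Which statistics between the sum and the maximum are needed to do it?

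Optimality results are available for particular parametric families. \citet{CM} treated Gaussian covariance alternatives separated in Frobenius norm, and \citet{HPT} studied local optimality against dense Gaussian alternatives. \citet{BR} treated sparse spikes, and \citet{ABL} treated several combinatorial classes of positively correlated blocks.

The closest earlier work allows an arbitrary pattern of signals. \citet{ABDL} gave general bounds for Gaussian mean shifts, which need not match. \citet{CNL} showed that arboricity governs the detection of a graph on $O(p^{1/2-c})$ vertices in a high-temperature ferromagnetic Ising model. \citet{EH} treated an arbitrary subgraph planted in a random graph. For constant edge probabilities their threshold depends on the number of edges, the maximum degree and the densest subgraph. They note that their bounds are not tight in general. We know of no matching bounds for an arbitrary nonparametric alternative to \eqref{eq:H0}.

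This paper gives such bounds. Call a test \emph{invariant} if permuting the $p$ variables does not change it, as is the case for all the rank tests above. Let $n^*(f)$ be the smallest sample size at which an invariant test, with knowledge of the marginals, has size at most $\alpha$ and power at least $1-\alpha$ at the copula density $f=1+h$. For the index $\Psi(h)$ defined in \eqref{eq:Psi}, we prove that
\begin{equation}\label{eq:main}
\frac{c_\alpha}{\Psi(h)}\ \le\ n^*(f)\ \le\ \frac{C_{\alpha,M}\log p}{\Psi(h)}
\qquad\text{for every $p$ and every $f\le M$.}
\end{equation}
The upper bound comes from a test that maximizes over the positions of a set $S$ of variables and is quadratic and symmetric in the others. It is a sum test when $S$ is empty and a maximum test when $S$ contains all variables. Up to the logarithm, varying $S$ and the quadratic form is thus the only interpolation between sum and maximum that is needed.

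There are four contributions.
\begin{enumerate}
\item We prove \eqref{eq:main}. The lower bound follows from a concentration inequality whose constants do not depend on the order of the interactions. We derive it from the level-$d$ inequality of \citet{KL}.
\item We attain the upper bound with a distribution-free rank test, provided that low-order polynomial interactions carry a fixed share of $\Psi$.
\item We find the exact constant for a block of $p^{o(1)}$ dependent variables with known marginals, under a moment condition that allows unbounded densities.
\item We give a bounded alternative at which a rank test succeeds with $n\asymp\sqrt p\log p$, while the $L_{2,4,6,\infty}$ test based on Kendall's $\tau$ is powerless for $\sqrt p\le n=o(p)$.
\end{enumerate}
Our tests use the shape of $f$, though not its labelling. We claim neither adaptivity nor polynomial running time for them.

Section \ref{sec:theory} defines the index and states the theorems. Section \ref{sec:examples} works out examples, and Section \ref{sec:discussion} discusses what remains open. The appendices contain the proofs.

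\paragraph{Notation.} We write $[p]=\{1,\ldots,p\}$ and $\Sf_p$ for its permutation group. The subgroup fixing every point of $S\subseteq[p]$ is $\G_S$. Except where ranks are used, each $X_s$ has been transformed to be uniform on $[0,1]$. Then $H_0$ says that the joint density $f$ equals one, and we always put $h=f-1\ne0$ under the alternative. Subscripts $0$ and $f$ indicate the law. The symbols $\ip\cdot\cdot$ and $\|\cdot\|$ refer to $L^2$ of the null law, on which $\Sf_p$ acts by $(gh)(x)=h(x_{g(1)},\ldots,x_{g(p)})$. The operator and Frobenius norms are $\|\cdot\|_\op$ and $\|\cdot\|_F$. The level $\alpha\in(0,1/2)$ is fixed. Positive constants $c,C$ may change from line to line and depend only on their subscripts, and $\asymp$ means equality up to constant factors.

\section{Methodology and main theory}\label{sec:theory}

\subsection{The detection index}

Suppose that the positions of the variables in $S$ are known and the others have been shuffled. The signal is then $gh$ with $g$ uniform on $\G_S$. Its second-moment operator $C_S$ has kernel
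\[
C_S(x,y)=\frac1{|\G_S|}\sum_{g\in\G_S}(gh)(x)\,(gh)(y).
\]
Let $\lambda_1(S)\ge\lambda_2(S)\ge\cdots\ge0$ be its eigenvalues, which sum to $\|h\|^2$. Throughout, put $u=|S|+1$. Define
\begin{equation}\label{eq:Psi}
\Psi_S(h)=\frac1u\max\Big\{\sum_jw_j\lambda_j(S):\ 0\le w_j\le1,\ \sum_jw_j^2\le u\Big\},
\qquad
\Psi(h)=\max_{S\subseteq[p]}\Psi_S(h).
\end{equation}
By Lemma \ref{lem:index}, $\|h\|^2/p\le\Psi(h)\le\|h\|^2$, and $\Psi_S(h)$ is within a factor two of
\begin{equation}\label{eq:closed}
\frac1u\sum_{j\le u}\lambda_j(S)+\Big\{\frac1u\sum_{j>u}\lambda_j(S)^2\Big\}^{1/2}.
\end{equation}
This is a rescaled form of the classical $K$-functional between $\ell_1$ and $\ell_2$, which \citet{BCG} used for a different instance-wise testing problem.

The eigenvalues can usually be avoided. Let $\bar h_S$ be the average of $gh$ over $g\in\G_S$. For $t,t'\notin S$, put
\[
e_{S,t}=\bar h_{S\cup\{t\}}-\bar h_S,\qquad B_S(t,t')=\ip{(t\ t')\,e_{S,t}}{e_{S,t'}},
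\]
where $(t\ t')$ exchanges $t$ and $t'$. Thus $B_S(t,t')$ measures how alike the roles of the two variables are.

\begin{proposition}\label{prop:formula}
Let $p\ge10$, and let $h$ be a sum of square-integrable functions of at most $p/2-3$ coordinates each. Then, with absolute constants,
\begin{equation}\label{eq:formula}
\Psi(h)\asymp\frac{\|h\|^2}{p}+\max_{|S|\le p/2}\left\{\frac{\|\bar h_S\|^2}{|S|+1}+\frac{\|B_S\|_F}{\{p(|S|+1)\}^{1/2}}\right\}.
\end{equation}
\end{proposition}

\subsection{Mathematical assumptions}

The lower bound in \eqref{eq:main} needs only $f\in L^2$. The other theorems use the following conditions.

\begin{assumption}\label{ass:bounded}
The density satisfies $f\le M$.
\end{assumption}

Let $P_j$ be the orthonormal Legendre polynomial of degree $j$ on $[0,1]$. Let $h_{d,\ell}$ be the projection of $h$ on the span of the functions
\[
P_{T,\bm j}(x)=\prod_{s\in T}P_{j_s}(x_s),\qquad 2\le|T|\le d,\quad\bm j\in[\ell]^T.
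\]

\begin{assumption}\label{ass:rank}
For given $d$, $\ell$ and $\gamma>0$, we have $\Psi(h_{d,\ell})\ge\gamma\Psi(h)$.
\end{assumption}

Let $f_T$ be the marginal density of $X_T$. For $s\notin T$, put $f(x_s\mid x_T)=f_{T\cup\{s\}}(x)/f_T(x)$, with value one where $f_T=0$.

\begin{assumption}\label{ass:block}
The density $f$ depends only on $x_1,\ldots,x_k$. For a constant $K\ge1$, all $T\subset[k]$ and all $s\in[k]\setminus T$,
\[
\E_f\,f(X_s\mid X_T)-1\le K\,\E_f\log f(X_s\mid X_T)<\infty.
\]
\end{assumption}

\begin{remark}
Assumption \ref{ass:block} compares the chi-square information between $X_s$ and $X_T$ with their mutual information. It holds if the conditional densities are at most $K/2$, since $(w-1)^2\le K(w\log w-w+1)$ on $[0,K/2]$ for $K\ge2$. It also holds for Gaussian copulas with smallest eigenvalue at least $2/K$. There the two informations are $R^2/(1-R^2)$ and $-\frac12\log(1-R^2)$, where the multiple correlation $R$ satisfies $1-R^2\ge2/K$.
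\end{remark}

\subsection{A lower bound for all invariant tests}

Definition \eqref{eq:Psi} makes sense for a vector $h$ in any real Hilbert space on which $\Sf_p$ acts orthogonally. One takes $C_S$ to be the average of $\ip{gh}{\cdot}\,gh$ over $\G_S$. The central result holds in that generality.

\begin{theorem}\label{thm:conc}
There is an absolute constant $C$ with the following property. For every orthogonal representation of $\Sf_p$, every vector $h\ne0$ and a uniformly random $g\in\Sf_p$,
\[
\Pp\{|\ip h{gh}|\ge t\}\le6\exp\Big\{-\frac{t}{C\,\Psi(h)}\Big\},\qquad t>0.
\]
\end{theorem}

The idea of the proof is as follows. A set of permutations of measure $e^{-L}$ becomes evenly spread once the images of at most $L$ points are fixed. Averaging over a spread set contracts all but four irreducible representations by a factor $O(L/p)$. The index controls those four.

\begin{theorem}\label{thm:lower}
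For every $f\in L^2$, every $n$ and every invariant test $\phi$,
\[
|\E_f\phi-\E_0\phi|\le C\{n\Psi(h)\}^{1/2}.
\]
\end{theorem}

This is a bound at the single alternative $f$. It covers every $L_q$ statistic of a symmetric rank correlation and every rule for combining such statistics.

\subsection{Nested max-sum tests}

Call a pair $(S,W)$ \emph{admissible} if $W$ is a self-adjoint operator of finite rank that commutes with $\G_S$ and satisfies
\[
0\preceq W\preceq I,\qquad\tr W^2\le|S|+1.
\]
Fix such a pair, and suppose that the range of $W$ consists of functions with null mean zero. Let $\mathcal W=\{gWg^{-1}:g\in\Sf_p\}$. This set has at most $p^{|S|}$ members, which we identify with their kernels.

Put $N=\lfloor n/2\rfloor$. For $V\in\mathcal W$, use the first half of the sample to form
\[
\hat h_V(y)=\frac{\alpha}{12N}\sum_{i\le N}V(\bm X_i,y).
\]
Clip $\hat h_V$ to $[-M,M]$, subtract the null mean of the clipped function, and call the result $\psi_V$. Define
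\begin{equation}\label{eq:test}
T_V=\sum_{i=N+1}^{2N}\psi_V(\bm X_i)-\frac N4\|\psi_V\|^2,\qquad
\phi_{S,W}=\ind\Big\{\max_{V\in\mathcal W}T_V>4M\log(p^{|S|}/\alpha)\Big\}.
\end{equation}
Without clipping, the sum in $T_V$ is a split-sample estimate of a multiple of $\ip h{Vh}$, which is a weighted sum of squares. The split is used as in \citet{WRB}.

\begin{theorem}\label{thm:upper}
The test $\phi_{S,W}$ is invariant and has size at most $\alpha$. Under Assumption \ref{ass:bounded}, its power is at least $1-\alpha$ whenever
\begin{equation}\label{eq:power}
n\ip h{Wh}\ge C_{\alpha,M}(1+|S|\log p).
\end{equation}
Some such pair has $\ip h{Wh}=(|S|+1)\Psi(h)$. Consequently \eqref{eq:main} holds.
\end{theorem}

\begin{remark}\label{rem:space}
Theorems \ref{thm:lower} and \ref{thm:upper} and their proofs are unchanged if $[0,1]$ is replaced by any probability space, with $f$ a density relative to the product measure.
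\end{remark}

\subsection{Rank-based tests}

When the marginals are unknown, divide the sample into groups of $r+1$ observations. In each group, record the vector of coordinatewise ranks of the first observation. Under $H_0$ these vectors are uniform on $[r+1]^p$, so \eqref{eq:test} can be applied to them.

\begin{theorem}\label{thm:rank}
Let Assumptions \ref{ass:bounded} and \ref{ass:rank} hold. There is an invariant rank test with size at most $\alpha$ for all continuous marginals, whose power at the copula density $f$ is at least $1-\alpha$ whenever
\[
n\Psi(h)\ge C_{\alpha,M,d,\ell,\gamma}\log p.
\]
\end{theorem}

\subsection{The exact constant for an active block}

For a small block of dependent variables, the design simulated by \citet{ZWF}, the logarithmic gap can be closed. Define the total correlation and its largest value per variable by
\[
\TC(S)=\E_f\log f_S(X_S),\qquad\delta(f)=\max_{\varnothing\ne S\subseteq[k]}\frac{\TC(S)}{|S|}.
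\]

\begin{theorem}\label{thm:block}
Let $p\to\infty$, with $n$, $k$ and $f$ depending on $p$. Suppose that Assumption \ref{ass:block} holds with a fixed $K$ and that $\log k=o(\log p)$. Fix $\varepsilon\in(0,1/2)$.
\begin{enumerate}
\item[(i)] If $n\delta(f)\le(1-2\varepsilon)\log p$, then $\E_f\phi-\E_0\phi\to0$ for all invariant tests $\phi$.
\item[(ii)] If $n\delta(f)\ge(1+\varepsilon)\log p$ and the marginals are known, then some invariant test of size at most $\alpha$ has power tending to one.
\end{enumerate}
\end{theorem}

Thresholds expressed through information densities are familiar in support recovery; see \citet{SC}. The difficulty in (i) is that the likelihood must be controlled on all $2^k$ subsets of the block. Applying the chain rule in a new random order for each observation reduces this to $k$ conditions.

\section{Representative examples}\label{sec:examples}

Write $\xi_s=\sgn(x_s-1/2)$.

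\subsection{Both ends of \eqref{eq:main} occur}

If $f\le M$ is exchangeable, then $\Psi(h)=\|h\|^2$, attained at $S=\varnothing$. Condition \eqref{eq:power} then has no logarithm, and $n^*(f)\asymp1/\Psi(h)$. If $f=1+\theta\xi_1\xi_2$ with $0<\theta\le1$, then $\Psi(h)\asymp\delta(f)\asymp\theta^2$. Theorem \ref{thm:block} gives $n^*(f)\asymp\log p/\Psi(h)$.

\subsection{A Gaussian block}

Let $k=p^{o(1)}$ variables have a Gaussian copula with common correlation $\rho>0$, where $k\rho\to0$. Any $j$ of them have total correlation
\[
-\tfrac12\big[(j-1)\log(1-\rho)+\log\{1+(j-1)\rho\}\big]=\{1+o(1)\}\,j(j-1)\rho^2/4.
\]
The threshold in Theorem \ref{thm:block} is therefore $\rho^2=4\log p/\{(k-1)n\}$. The linear design of \citet{ZWF} has this scaling: its squared correlations lie between $12$ and $14$ times $\log p/(kn)$.

\subsection{Alternatives that need nesting}

\begin{proposition}\label{prop:nested}
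Let $1\le k\le p/4$, and let $\epsilon_{k+1},\ldots,\epsilon_p$ be signs with sum zero. For
\[
h=\theta\,\xi_1\cdots\xi_k\sum_{t>k}\epsilon_t\xi_t,
\]
we have $\Psi(h)\asymp\|h\|^2/\sqrt{kp}$. In contrast, $\Psi_\varnothing(h)$ and $\max_S\|\bar h_S\|^2/(|S|+1)$ are at most $C\|h\|^2/p$.
\end{proposition}

Here the index is reached, up to a constant, by maximizing over the positions of $k$ variables and summing squares over the rest. For $k\ge2$ all pairs are independent. For $k=1$ the dependence is visible in pairs, but power sums still miss it, as the next result shows.

Let $\tau_{st}$ be Kendall's coefficient. For even $q$, let $\mu_q$ and $v_q$ be the null mean and variance of $\tau_{st}^q$. The statistics of \citet{ZWF} are
\[
Z_q=\frac{\sum_{s<t}(\tau_{st}^q-\mu_q)}{\{\binom p2v_q\}^{1/2}},\qquad
Z_\infty=\frac{\max_{s<t}\tau_{st}^2}{\mu_2}-4\log p+\log\log p.
\]

\begin{proposition}\label{prop:hub}
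Let $p\ge5$ be odd, let $\epsilon_2,\ldots,\epsilon_p$ be signs with sum zero, and let
\[
f=1+\xi_1\sgn\Big(\sum_{t\ge2}\epsilon_t\xi_t\Big).
\]
\begin{enumerate}
\item[(i)] An invariant rank test of size at most $\alpha$ has power at least $1-\alpha$ once $n\ge C_\alpha\sqrt p\log p$.
\item[(ii)] If $\sqrt p\le n=o(p)$, then $(Z_2,Z_4,Z_6,Z_\infty)$ has the same limit law under $f$ as under $H_0$. The same holds with any fixed finite set of even orders in place of $2,4,6$.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:discussion}

At a bounded copula density with known marginals, no invariant test improves on the best nested max-sum test by more than a factor of order $\log p$ in sample size. A fixed family of $L_q$ statistics combined with the maximum can lose a factor of order $\sqrt p/\log p$.

The constant in the upper bound grows with $M$. Hence \eqref{eq:main} does not settle dense alternatives with $\|h\|\to\infty$, which arise at the boundary of the sum test when $p$ is much larger than $n$. We have also not determined the loss from using ranks outside Assumption \ref{ass:rank}, or the cost of adaptation and of polynomial running time.

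\appendix

\section{Properties of the index and proof of Proposition \ref{prop:formula}}

In this appendix and the next, $h$ lies in an arbitrary orthogonal representation of $\Sf_p$. A linear map is \emph{equivariant} if it commutes with the action.

\begin{lemma}\label{lem:index}
\begin{enumerate}
\item[(i)] $\Psi_S(h)$ is at least each of the two terms in \eqref{eq:closed}, and at most their sum.
\item[(ii)] $u\Psi_S(h)$ is the maximum of $\ip h{Wh}$ over all $W$ with $(S,W)$ admissible. Some maximizer has its range in the span of the orbit of $h$.
\item[(iii)] $\Psi^{1/2}$ is a norm, $\Psi(gh)=\Psi(h)$, and $\|h\|^2/p\le\Psi(h)\le\|h\|^2$.
\item[(iv)] If $\mathcal A$ is equivariant and $v$ lies in any orthogonal representation, then
\[
\Psi(\mathcal Ah)\le\|\mathcal A\|_\op^2\Psi(h),\qquad\Psi(h\otimes v)\le\|v\|^2\Psi(h).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For the upper bound, use $w_j\le1$ for $j\le u$ and Cauchy--Schwarz for $j>u$. The weights $w_j=\ind\{j\le u\}$ give the first term. Call the second term $\sigma$, and suppose $\sigma>0$. If $\lambda_{u+1}>\sigma$, the first term exceeds $\sigma$. Otherwise the weights $w_j=\ind\{j>u\}\lambda_j/\sigma$ are feasible and give $\sigma$.

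(ii) Considering the diagonal entries of $W$ in an eigenbasis of $C_S$ shows that
\begin{equation}\label{eq:var}
u\Psi_S(h)=\max\{\tr(WC_S):\ 0\preceq W\preceq I,\ \tr W^2\le u\}.
\end{equation}
There is a maximizer whose range lies in that of $C_S$. Since $C_S$ commutes with $\G_S$, averaging $gWg^{-1}$ over $\G_S$ preserves the constraints and the objective. If $W$ commutes with $\G_S$, then $\tr(WC_S)=\ip h{Wh}$.

(iii) By (ii), $\Psi^{1/2}$ is a supremum of seminorms. Also $\Psi_{g(S)}(gh)=\Psi_S(h)$. The upper bound follows from $\tr C_S=\|h\|^2$, and the lower bound from taking $|S|=p-1$.

(iv) The map $\mathcal A$ replaces $C_S$ by $\mathcal AC_S\mathcal A^*$, whose $j$th eigenvalue is at most $\|\mathcal A\|_\op^2\lambda_j(S)$. For the second inequality, take $\|v\|=1$. The operator $C_S$ has the same nonzero eigenvalues as the matrix $\Gamma=(\ip{gh}{g'h}/|\G_S|)_{g,g'\in\G_S}$. Passing to $h\otimes v$ replaces $\Gamma$ by the entrywise product $\Gamma\circ\Lambda$, where $\Lambda=(\ip{gv}{g'v})$ is a correlation matrix. We have $\tr\{W(\Gamma\circ\Lambda)\}=\tr\{(W\circ\Lambda)\Gamma\}$. By the Schur product theorem, $W\circ\Lambda$ satisfies the constraints in \eqref{eq:var} whenever $W$ does.
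\end{proof}

We use standard facts about $\Sf_m$; see \citet{Sagan}. Its irreducible representations are realized over the reals and indexed by Young diagrams. Multiplying by the sign transposes the diagram. The \emph{level} of a representation is the number of cells outside the first row. For $m\ge5$, we call four representations \emph{exceptional}: the trivial and the standard representation, and their products with the sign. Their dimensions are $1$ and $m-1$.

\begin{lemma}\label{lem:dim}
Let $0<\epsilon\le1/16$. Let $\rho$ be irreducible of level $d\ge1$, with its first row at least as long as its first column. Then
\[
\dim\rho\ge(m/2d)^d\quad\text{if }d\le\epsilon m,\qquad
\dim\rho\ge2^{\lfloor\epsilon m\rfloor}\quad\text{if }d>\epsilon m.
\]
In particular, every non-exceptional irreducible representation has dimension at least $cm^2$.
\end{lemma}

\begin{proof}
A diagram with first row of length $a$ and $b\le a$ other cells has at least $\binom ab$ standard tableaux. Indeed, start the first row with $1,\ldots,b$, and place any $b$ of the remaining $a$ numbers in the other rows. This gives the first bound.

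Now let $d>\epsilon m$. If the first row has length at least $m/8$, apply the same count to a subdiagram with this first row and $b=\lfloor\epsilon m\rfloor$ other cells. Otherwise every hook has length at most $m/4$, and the hook formula gives $\dim\rho\ge m!(4/m)^m\ge(4/e)^m$.
\end{proof}

Let $p\ge10$, $|S|\le p/2$ and $m=p-|S|$, so that $\G_S\cong\Sf_m$. Write $h=\sum_\rho h_\rho$ for the isotypic decomposition under $\G_S$. Identify $h_\rho$ with a matrix $H_\rho$ having $\dim\rho$ rows, on which $\sigma\in\G_S$ acts as $H_\rho\mapsto\rho(\sigma)H_\rho$. By Schur orthogonality, $C_S$ is block diagonal, with blocks $I\otimes H_\rho^\top H_\rho/\dim\rho$. The Frobenius norm of a block is
\begin{equation}\label{eq:beta}
\beta_\rho(h)=\frac{\|H_\rho^\top H_\rho\|_F}{(\dim\rho)^{1/2}}\le\frac{\|h_\rho\|^2}{(\dim\rho)^{1/2}}.
\end{equation}
For exceptional $\rho$, we claim that
\begin{equation}\label{eq:low}
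\|h_\rho\|^2\le u\Psi(h)\quad\text{if }\dim\rho=1,\qquad
\beta_\rho(h)^2\le10u\Psi(h)^2\quad\text{if }\dim\rho=m-1.
\end{equation}
In the first case, $\|h_\rho\|^2\le\lambda_1(S)\le u\Psi(h)$. In the second, each eigenvalue of the block is at most $\|h\|^2/(m-1)\le3\Psi(h)$. The $u$ largest therefore contribute at most $9u\Psi(h)^2$ to $\beta_\rho^2$. The others contribute at most $\sum_{j>u}\lambda_j(S)^2\le u\Psi(h)^2$, by Lemma \ref{lem:index}(i).

\begin{proof}[Proof of Proposition \ref{prop:formula}]
Let $|S|\le p/2$. Each summand of $h$ is fixed by all permutations of some three coordinates outside $S$. The sign representation and its product with the standard one have no nonzero vector fixed by $\Sf_3$. These two components of $h$ therefore vanish.

The trivial component is $\bar h_S$. Write the standard component as $\sum_{t\notin S}\bm e_t\otimes v_t$, where the $\bm e_t$ are the unit vectors of $\mathbb R^m$ and $\sum_tv_t=0$. Only the trivial and standard representations contain nonzero vectors fixed by $\G_{S\cup\{t\}}$. Averaging over this group gives
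\[
e_{S,t}=\frac{m\bm e_t-\bm 1}{m-1}\otimes v_t,\qquad B_S(t,t')=\frac m{m-1}\ip{v_t}{v_{t'}}.
\]
Hence the standard block has $\beta_\rho(h)\asymp\|B_S\|_F/\sqrt p$. The lower bound in \eqref{eq:formula} now follows from \eqref{eq:low} and Lemma \ref{lem:index}(iii).

By \eqref{eq:beta} and Lemma \ref{lem:dim}, the non-exceptional blocks together have Frobenius norm at most $C\|h\|^2/p$. Thus \eqref{eq:var} gives
\[
u\Psi_S(h)\le\|\bar h_S\|^2+C\sqrt u\,\big(\|B_S\|_F/\sqrt p+\|h\|^2/p\big).
\]
For $|S|>p/2$ we have $\Psi_S(h)\le2\|h\|^2/p$. This proves the upper bound.
\end{proof}

\section{Proof of Theorems \ref{thm:conc} and \ref{thm:lower}}

Let $\mu$ be the uniform measure on $\Sf_m$. Call a nonempty set $A\subseteq\Sf_m$ \emph{global} if, for every $j\ge1$, conditioning $\mu$ on the images of any $j$ points multiplies the measure of $A$ by at most $6^j$. For a function $\nu$ on $\Sf_m$, let $\nu^{=d}$ be its projection in $L^2(\mu)$ on the span of the matrix entries of the irreducible representations of level $d$. The following is the level-$d$ inequality of \citet{KL}, with the globalness parameter fixed.

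\begin{theorem}[Keevash and Lifshitz]\label{thm:KL}
There are absolute constants $c_0,C_0>0$ such that, for every global $A\subseteq\Sf_m$ and every integer $1\le d\le c_0\min\{\log(1/\mu(A)),\,m\}$,
\[
\|\ind_A^{=d}\|_{L^2(\mu)}^2\le\mu(A)^2\big\{C_0d^{-1}\log(1/\mu(A))\big\}^d.
\]
\end{theorem}

The next lemma combines this with dimension bounds, in the way that \citet{KL} do in their study of product mixing.

\begin{lemma}\label{lem:contract}
Let $m\ge5$ and $L\ge1$. Let $A\subseteq\Sf_m$ be global, with $\mu(A)\ge e^{-L}$ and with all members of the same sign. Put $R_\rho=|A|^{-1}\sum_{\sigma\in A}\rho(\sigma)$.
\begin{enumerate}
\item[(i)] If $\rho$ is exceptional of dimension $m-1$, then $(m-1)\|R_\rho\|_F^2\le CL$.
\item[(ii)] If $\rho$ is irreducible and not exceptional, then $\|R_\rho\|_\op\le CL/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\|R_\rho\|_\op\le1$, we may assume that $m$ exceeds any given absolute constant. Multiplying $\rho$ by the sign changes $R_\rho$ at most by a sign. We may thus assume that the first row is at least as long as the first column. Let $d$ be the level of $\rho$, and put $\nu=\ind_A/\mu(A)$. Plancherel's identity gives
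\begin{equation}\label{eq:planch}
\dim\rho\,\|R_\rho\|_F^2\le\|\nu^{=d}\|_{L^2(\mu)}^2\le1/\mu(A).
\end{equation}
If $d>c_0\log(1/\mu(A))$, the right side is at most $e^{d/c_0}$. Together with Theorem \ref{thm:KL}, this shows that for an absolute constant $C_1$,
\begin{equation}\label{eq:level}
\dim\rho\,\|R_\rho\|_F^2\le\{C_1\max(L,d)/d\}^d,\qquad1\le d\le c_0m.
\end{equation}
The case $d=1$ is (i).

For (ii), put $\epsilon=\min\{c_0,\,1/16,\,1/(4C_1)\}$. The claim is trivial unless $L\le\epsilon m/2$, which we now assume. If $2\le d\le\epsilon m$, then $2C_1\max(L,d)/m\le1/2$. By \eqref{eq:level} and Lemma \ref{lem:dim},
\[
\|R_\rho\|_F^2\le\Big\{\frac{2C_1\max(L,d)}m\Big\}^d\le2^{2-d}\Big(\frac{2C_1Ld}m\Big)^2\le\frac{CL^2}{m^2}.
\]
If $d>\epsilon m$, then \eqref{eq:planch} and Lemma \ref{lem:dim} give $\|R_\rho\|_F^2\le e^{\epsilon m/2}\,2^{-\lfloor\epsilon m\rfloor}\le C/m^2$.
\end{proof}

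\begin{proof}[Proof of Theorem \ref{thm:conc}]
Write $\Psi=\Psi(h)$. Let $A$ be either of the sets $\{g:\pm\ip h{gh}\ge t\}$. Suppose that it is nonempty, and write its measure as $e^{1-L}$ with $L\ge1$. Since $2e<6$, it suffices to prove that
\begin{equation}\label{eq:goal}
t\le CL\Psi.
\end{equation}

We first pass to a global set, by the maximal restriction argument used for spread families \citep{ALWZ}. Choose $S\subseteq[p]$ and $g_0\in\Sf_p$ to maximize
\[
e^{-|S|}\,|A\cap g_0\G_S|/|\G_S|.
\]
Comparison with $S=\varnothing$ shows that $u=|S|+1\le L$, and that $A'=g_0^{-1}A\cap\G_S$ has measure at least $e^{1-L}$ in $\G_S$. If $p<10$ or $|S|>p/2$, then $t\le\|h\|^2\le p\Psi$ gives \eqref{eq:goal}. Assume otherwise, and put $m=p-|S|\ge p/2$.

By maximality, fixing the images of $j$ more points multiplies the measure of $A'$ by at most $e^j$. Let $A''$ be the larger of the even and odd parts of $A'$. It has measure at least $e^{-L}$ in $\G_S$, and it is global because $2e^j\le6^j$ for $j\ge1$.

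Put $h'=g_0^{-1}h$, so that $\Psi(h')=\Psi$. Let $H_\rho$ and $H'_\rho$ be the matrices of $h$ and $h'$ in the decomposition under $\G_S$. Let $R_\rho$ be as in Lemma \ref{lem:contract} for $A''$. Averaging the inequality that defines $A$ over $g_0A''$ gives
\[
t\le\Big|\frac1{|A''|}\sum_{\sigma\in A''}\ip{h'}{\sigma h}\Big|\le\sum_\rho\big|\tr(H_\rho'^\top R_\rho H_\rho)\big|.
\]
By \eqref{eq:low}, each of the two one-dimensional terms is at most $\|h'_\rho\|\|h_\rho\|\le u\Psi\le L\Psi$.

For the two exceptional representations of dimension $m-1$,
\[
\|H_\rho H_\rho'^\top\|_F^2\le\|H_\rho^\top H_\rho\|_F\,\|H_\rho'^\top H'_\rho\|_F=(m-1)\beta_\rho(h)\beta_\rho(h')\le10(m-1)u\Psi^2.
\]
By Lemma \ref{lem:contract}(i), each of these terms is at most $\|R_\rho\|_F\|H_\rho H_\rho'^\top\|_F\le C(Lu)^{1/2}\Psi\le CL\Psi$.

By Lemma \ref{lem:contract}(ii), all other terms together are at most
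\[
\frac{CL}m\sum_\rho\|h'_\rho\|\|h_\rho\|\le\frac{CL\|h\|^2}m\le CL\Psi.
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
An invariant test has the same power at $f$ as under the mixture with density $\bar F=\E_g(gf)^{\otimes n}$, where $g$ is uniform on $\Sf_p$. Since $0\le\ip f{gf}=1+\ip h{gh}$,
\[
\E_0(\bar F-1)^2=\E_g(1+\ip h{gh})^n-1\le\int_0^\infty ne^{nt}\,\Pp\{|\ip h{gh}|\ge t\}\,dt.
\]
Let $C$ be the constant of Theorem \ref{thm:conc}. If $Cn\Psi(h)\le1/2$, the integral is at most $12Cn\Psi(h)$, and we use $|\E_f\phi-\E_0\phi|\le\E_0|\bar F-1|$. Otherwise the claim is trivial.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

Permuting the variables permutes the statistics $T_V$, so the test is invariant. Put $\theta=1/(4M)\le1/4$. We have $|\theta\psi_V|\le1/2$, and $e^x\le1+x+x^2$ on that range. Conditioning on the first $N$ observations gives
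\[
\E_0e^{\theta T_V}\le\E_0\exp\{N(\theta^2-\theta/4)\|\psi_V\|^2\}\le1.
\]
Markov's inequality and a union bound over $\mathcal W$ show that the size is at most $\alpha$.

For the power, take $V=W$ and omit the subscript. Put $D=\ip h{Wh}$ and $a=\alpha/12$. By \eqref{eq:power}, we may assume that $ND\ge M\max(u,12/\alpha)$. Since $f\le M$, every function $v$ has $\Var_fv\le M\|v\|^2$. Also $\|Wh\|^2\le D$ and $\ip h{\hat h}=(a/N)\sum_{i\le N}(Wh)(\bm X_i)$. Therefore
\[
\E_f\ip h{\hat h}=aD,\qquad\Var_f\ip h{\hat h}\le\frac{a^2MD}N,\qquad
\E_f\|\hat h\|^2\le a^2\Big(D+\frac{M\tr W^2}N\Big)\le2a^2D.
\]
By the Chebyshev and Markov inequalities, $\ip h{\hat h}\ge aD/2$ and $\|\hat h\|^2\le aD/2$ outside an event of probability at most $4M/(ND)+4a\le2\alpha/3$.

The function $h$ takes values in $[-M,M]$ and has null mean zero. Hence neither clipping nor centering increases the distance to $h$. Outside the above event,
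\[
2\ip h\psi-\|\psi\|^2=\|h\|^2-\|h-\psi\|^2\ge2\ip h{\hat h}-\|\hat h\|^2\ge aD/2.
\]
Given the first $N$ observations, $T$ then has mean
\[
\zeta=N\big(\ip h\psi-\|\psi\|^2/4\big)\ge N(aD+\|\psi\|^2)/4
\]
and variance at most $NM\|\psi\|^2\le4M\zeta$. Thus $T\ge\zeta/2\ge NaD/8$ with conditional probability at least $1-64M/(NaD)$. If $C_{\alpha,M}$ is large enough, this probability is at least $1-\alpha/3$, and $NaD/8$ exceeds the threshold in \eqref{eq:test}. The power is then at least $1-\alpha$.

Lemma \ref{lem:index}(ii) supplies a pair with $\ip h{Wh}=(|S|+1)\Psi(h)$. The range of $W$ lies in the span of the orbit of $h$, so it consists of functions with null mean zero. This gives the upper bound in \eqref{eq:main}. The lower bound is Theorem \ref{thm:lower}. \qed

\section{Proof of Theorem \ref{thm:rank}}

Let $\bm X_0,\ldots,\bm X_r$ be one group, where $r\ge d\ell$ is chosen below. Put $Y_s=\#\{i\in[r]:X_{is}\le X_{0s}\}$. The density of $\bm Y$ relative to its null law is $f_Y=\E_0(f^{\otimes(r+1)}\mid\bm Y)\le M^{r+1}$. By Theorem \ref{thm:upper} and Remark \ref{rem:space}, it suffices to find $r$ and $c$, depending only on $M,d,\ell,\gamma$, such that
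\begin{equation}\label{eq:rankgoal}
\Psi(f_Y-1)\ge c\,\Psi(h).
\end{equation}

For $j\in[\ell]$, write $P_j(x)=\sum_{a=0}^\ell c_{ja}x^a$. For a tuple $\bm i$ of $\ell$ distinct elements of $[r]$, put
\[
Q^s_{j,\bm i}=\sum_{a=0}^\ell c_{ja}\prod_{b\le a}\ind\{X_{i_bs}\le X_{0s}\}.
\]
This variable depends only on column $s$ and is bounded by $C_\ell$. Its mean given $\bm X_0$ is $P_j(X_{0s})$, so its mean is zero. Its average over $\bm i$ is a function $Q_j(Y_s)$. Define
\[
\mathcal Av=\sum_{2\le|T|\le d}\ \sum_{\bm j\in[\ell]^T}\Big\langle v,\prod_{s\in T}Q_{j_s}(Y_s)\Big\rangle P_{T,\bm j}.
\]
The map $\mathcal A$ is equivariant. Products with different sets $T$ are orthogonal under $H_0$, and each $T$ has at most $\ell^d$ of them. Hence $\|\mathcal A\|_\op\le C_{d,\ell}$.

The coefficient of $P_{T,\bm j}$ in $\mathcal A(f_Y-1)$ is the average of $\E_f\prod_{s\in T}Q^s_{j_s,\bm i_s}$ over independent uniform tuples $\bm i_s$. These tuples are pairwise disjoint except with probability $\eta_{|T|}\le d^2\ell^2/r$. When they are disjoint, the factors are independent given $\bm X_0$, and the expectation is $\ip h{P_{T,\bm j}}$.

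When they are not disjoint, relabel the rows that they use by a uniformly random injection into $[d\ell]$. This does not change the expectation. Let $E_{T,\bm j}$ be the average of the relabelled product over the injection and over the non-disjoint tuples. It is a function of $b=1+d\ell$ rows and of the columns in $T$. It is bounded by $C_{d,\ell}$, and under $H_0$ it integrates to zero in each of these columns. Thus the functions $E_{T,\bm j}$ are also orthogonal for different $T$. We have shown that
\[
\mathcal A(f_Y-1)=h_{d,\ell}-\mathcal Eh+\mathcal B(f^{\otimes b}-1),
\]
where
\[
\mathcal Ev=\sum_{T,\bm j}\eta_{|T|}\ip v{P_{T,\bm j}}P_{T,\bm j},\qquad
\mathcal Bv=\sum_{T,\bm j}\eta_{|T|}\ip v{E_{T,\bm j}}P_{T,\bm j}.
\]
Both maps are equivariant and have norm at most $C_{d,\ell}/r$.

Now $f^{\otimes b}-1=\sum_{i=1}^bf^{\otimes(i-1)}\otimes h\otimes1^{\otimes(b-i)}$ and $\|f\|^2\le M$. Lemma \ref{lem:index}(iii) and (iv) give $\Psi(f^{\otimes b}-1)\le b^2M^{b-1}\Psi(h)$. The same lemma and Assumption \ref{ass:rank} then give
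\[
C_{d,\ell}\,\Psi(f_Y-1)^{1/2}\ge\big(\gamma^{1/2}-C_{M,d,\ell}/r\big)\Psi(h)^{1/2}.
\]
Taking $r$ large proves \eqref{eq:rankgoal}. \qed

\section{Proof of Theorem \ref{thm:block}}

Write $\delta=\delta(f)$. For $s\notin T$, put $w=f(X_s\mid X_T)$, $\imath=\log w$ and $I=\E_f\imath$. Let $\E^\times$ be expectation under the product of the laws of $X_s$ and $X_T$. Since $w\log^2w\le(w-1)^2$, Assumption \ref{ass:block} gives
\begin{equation}\label{eq:second}
\E_f\imath^2\le\E^\times(w-1)^2=\E_fw-1\le KI.
\end{equation}
For $0<\theta\le1$ and real $y$, we have $e^{\theta y}-1-\theta y\le\theta^2(e^y-1-y+y^2/2)$. Therefore
\begin{equation}\label{eq:mgf}
\E_fe^{\theta\imath}\le1+(\theta+2K\theta^2)I.
\end{equation}

\emph{Part (i).} For an ordering $\sigma$ of $[k]$, let $\imath_s^\sigma$ and $I_s^\sigma$ be the above quantities with $T$ the set of predecessors of $s$. We claim that there is a random ordering with
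\begin{equation}\label{eq:share}
\E_\sigma I_s^\sigma\le\delta\qquad\text{for all }s\in[k].
\end{equation}
The argument is the greedy one of \citet{Edmonds}. Given a probability vector $(a_s)$, order the variables by decreasing $a_s$. Let $S_j$ be the first $j$ of them, and put $a_{(k+1)}=0$. By the chain rule and summation by parts,
\[
\sum_sa_sI_s^\sigma=\sum_{j=1}^k(a_{(j)}-a_{(j+1)})\TC(S_j)\le\delta\sum_{j=1}^k(a_{(j)}-a_{(j+1)})\,j=\delta.
\]
The minimax theorem for finite games now gives \eqref{eq:share}.

Draw independent orderings $\sigma_1,\ldots,\sigma_n$ from this law. Put $t=(1-\varepsilon)\log p$ and
\[
\mathcal G=\Big\{\sum_{i=1}^n\imath_s^{\sigma_i}(\bm X_i)\le t\ \text{ for all }s\in[k]\Big\}.
\]
Chernoff's bound with $\theta=\varepsilon/(4K)$, together with \eqref{eq:mgf} and \eqref{eq:share}, gives
\[
\eta:=\Pp_f(\mathcal G^c)\le k\exp\{-\theta t+(\theta+2K\theta^2)n\delta\}\le k\,p^{-\varepsilon^2/(8K)}\to0.
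\]

Let $F=f^{\otimes n}$ and $\tilde F=F\,\E_\sigma\ind_{\mathcal G}$, so that $\E_0\tilde F=1-\eta$. For every $J\subseteq[k]$, the chain rule and the definition of $\mathcal G$ give
\[
F\ind_{\mathcal G}\le e^{t|J|}\prod_{i=1}^n\prod_{s\in[k]\setminus J}\exp\{\imath_s^{\sigma_i}(\bm X_i)\}.
\]
Fix the columns in $J$. In row $i$, integrate the other coordinates in the reverse of the order $\sigma_i$. Each factor is a conditional density and integrates to one. Hence
\begin{equation}\label{eq:spread}
\E_0(\tilde F\mid\text{columns in }J)\le e^{t|J|}\qquad\text{for all }J\subseteq[k].
\end{equation}

For $g\in\Sf_p$, put $J_g=[k]\cap g([k])$. Under $H_0$, the variables $\tilde F$ and $g\tilde F$ are independent given the columns in $J_g$. Their covariance is zero if $J_g$ is empty, and by \eqref{eq:spread} it is at most $e^{t|J_g|}$ otherwise. For uniform $g$ we have $\Pp(|J_g|=j)\le\binom kj(k/p)^j$. Thus
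\[
\Var_0(\E_g\,g\tilde F)\le\exp(k^2e^t/p)-1=\exp(k^2p^{-\varepsilon})-1\to0.
\]
It follows that $\E_0|\E_g\,gF-1|\le2\eta+o(1)\to0$, which proves (i).

\emph{Part (ii).} Let $S$ attain $\delta$. Reject if
\[
\max_{g\in\Sf_p}\sum_{i=1}^n\log(gf_S)(\bm X_i)>|S|\log p+\log(1/\alpha).
\]
There are at most $p^{|S|}$ distinct likelihood ratios, each with null mean one, so the size is at most $\alpha$. Under $f$, the sum with $g$ equal to the identity has mean $n|S|\delta\ge(1+\varepsilon)|S|\log p$. By the chain rule, Cauchy--Schwarz and \eqref{eq:second}, its variance is at most $n|S|K\TC(S)=nK|S|^2\delta$. The variance divided by the squared mean is at most $K/(n\delta)\to0$. Chebyshev's inequality completes the proof. \qed

\section{Proof of Propositions \ref{prop:nested} and \ref{prop:hub}}

\begin{proof}[Proof of Proposition \ref{prop:nested}]
By homogeneity, take $\theta=1$, so that $\|h\|^2=p-k$. We may assume that $p$ is large. For $S=[k]$, the vector $h$ generates one copy of the standard representation. Hence $C_S$ has $p-k-1$ equal eigenvalues, each at least one, and Lemma \ref{lem:index}(i) gives $\Psi(h)\ge c(p/k)^{1/2}$.

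For $|S|>p/2$ we have $\Psi_S(h)\le2$. Let $|S|\le p/2$, $m=p-|S|$ and $j=|S\setminus[k]|$. If $S\supseteq[k]$, only the trivial and standard components occur, and $\|\bar h_S\|^2\le j+j^2/m\le2j$. By \eqref{eq:var} and \eqref{eq:beta}, $\Psi_S(h)\le2+C(p/u)^{1/2}\le C(p/k)^{1/2}$.

Suppose that $S\not\supseteq[k]$, and let $g$ be uniform on $\G_S$. If $g([k])\ne[k]$, then $h$ and $gh$ share at most one monomial, so $|\ip h{gh}|\le1$. The event $g([k])=[k]$ has probability at most $1/m$. Given this event, $\ip h{gh}=\sum_{t>k}\epsilon_t\epsilon_{g(t)}$ has mean in $[0,3j]$ and variance at most $Cp$. Therefore
\[
\|C_S\|_F^2=\E_g\ip h{gh}^2\le1+C(j^2+p)/m\le Cu,
\]
and $\Psi_S(h)\le\|C_S\|_F/\sqrt u\le C$. Since $\|\bar h_S\|^2\le u\Psi_S(h)$ for every $S$, these bounds prove all the claims.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hub}]
The variables $X_2,\ldots,X_p$ are independent. Put $b=\E_0|\sum_{t\ge2}\xi_t|/(p-1)\asymp p^{-1/2}$. For distinct $t,t'\ge2$, the density of $(X_1,X_t,X_{t'})$ is
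\begin{equation}\label{eq:triple}
1+b\,\xi_1(\epsilon_t\xi_t+\epsilon_{t'}\xi_{t'}).
\end{equation}

(i) From two observations form $\bm Y=\sgn(\bm X_1-\bm X_2)$. Its density $f_Y$ relative to the uniform law on $\{-1,1\}^p$ is at most $4$. We have $\E_fY_1Y_t=b\epsilon_t/2$ and $\E_fY_tY_{t'}=0$. The projection of $f_Y-1$ on the monomials of degree two is therefore $(b/2)Y_1\sum_t\epsilon_tY_t$. Lemma \ref{lem:index}(iv) and Proposition \ref{prop:nested} with $k=1$ give $\Psi(f_Y-1)\ge cp^{-1/2}$. Apply Theorem \ref{thm:upper} to the vectors $\bm Y$ formed from disjoint pairs of observations.

(ii) Obtain a null sample from the alternative sample by redrawing the first column. Only the coefficients $\tau_{1t}$ change. By \eqref{eq:triple}, the law of any three columns has chi-square divergence at most $\eta_n^2=(1+2b^2)^n-1\to0$ from its null law.

Put $V_t=\tau_{1t}^q-\mu_q$. Under $H_0$ these variables are uncorrelated. Moreover $\E_0V_t^4=O(v_q^2)$, because $\sqrt n\,\tau_{12}$ is asymptotically normal and uniformly sub-Gaussian. By Cauchy--Schwarz, in both samples,
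\[
\E\Big(\sum_tV_t\Big)^2\le pv_q+p^2\eta_n(\E_0V_2^4)^{1/2}=o(p^2v_q).
\]
The two values of $Z_q$ therefore differ by $o_P(1)$.

Fix $y$, and let $E_t=\{\tau_{1t}^2/\mu_2>4\log p-\log\log p+y\}$. Since $\log p=o(n^{1/3})$, the moderate deviation bound for Kendall's $\tau$ gives $\Pp_0(E_t)=O(p^{-2})$; see \citet{HCL}. In both samples,
\[
\sum_t\Pp(E_t)\le\sum_t\big\{\Pp_0(E_t)+\eta_n\Pp_0(E_t)^{1/2}\big\}\to0.
\]
Thus the events $\{Z_\infty>y\}$ in the two samples agree with probability tending to one. The joint limit under $f$ is therefore the null limit, which is given in Theorem 2.2 of \citet{ZWF}.
\end{proof}

\end{document}
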